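# Paths to Margin: When Path-SGD Minimizes the Path Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-SGD was proposed in 2015 as a rescaling-invariant optimizer whose geometry should implicitly regularize the path norm. We determine when this is true, for the exponential loss and an infinitesimal learning rate. We show that: (a) if all input–output paths of a ReLU network have the same length, then after the data are fitted the normalized network converges to a KKT point of the $\ell_2$ path-margin problem; (b) this fails for every other architecture, and a single bias parameter can keep the normalized predictor from converging at all; and (c) fixed per-edge learning rates restore the result for arbitrary biases and skip connections. A non-Euclidean version of the corrected method has only KKT limit points for the $\ell_p$ path norm, for each $1\le p<\infty$.

## 1 Introduction

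A ReLU network computes the same function if the weights entering a neuron are multiplied by a positive constant and the weights leaving it are divided by that constant. Gradient descent is sensitive to such rescalings, and so is the Euclidean norm that it implicitly minimizes (Lyu and Li, 2020). The *path norm* is invariant under them, and it controls generalization (Neyshabur et al., 2015b; Gonon et al., 2024).

This led Neyshabur et al. (2015a) to introduce Path-SGD, an approximate steepest descent method for the path norm. They observed better test error than with SGD and attributed it to the implicit regularization of the path geometry; see also Neyshabur et al. (2017). Their explanation was informal. In the terms that have since become standard, it raises a precise question: *does Path-SGD converge in direction to a Karush–Kuhn–Tucker (KKT) point of the problem of maximizing the path-normalized margin?* To our knowledge, this question has remained open.

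Existing theory does not apply. The path norm is neither convex nor coercive in the weights. The preconditioner of Path-SGD changes along the trajectory and can degenerate, in finite time or in the limit. With biases or skip connections, the network is also not homogeneous.

Our starting point is an argument of Tsilivis et al. (2024) for steepest descent in a fixed norm. They obtain margin monotonicity from Euler's identity and norm duality alone, and then verify stationarity directly at each limit point. We observe that the argument needs only two properties of the geometry: the regularizer grows no faster than the speed of the iterate, and the direction that scales up the network attains this bound. Both can hold for a norm that varies with the iterate and degenerates in the limit.

**Our contributions.** We answer the question for every architecture given by a directed acyclic graph.

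We first construct, for every architecture and every $p\in[1,\infty)$, a local norm with these two properties. Its steepest flow increases a soft path margin (Theorem 3.2), and all its limit directions are KKT directions. For $p=2$ the direction converges (Theorem 3.5). If moreover all paths have the same length, this flow is Path-SGD, and the answer is yes. We assume neither directional convergence nor any uniform bound on the preconditioner.

We then show that the answer is no whenever two paths have different lengths, and also for the original Path-SGD rule with $p\neq2$ (Theorem 4.1). Finally, we give a network with one bias on which the normalized predictor has no limit, for almost every positive initialization (Theorem 4.2).

### 1.1 Related Work

For linear models, margin maximization was proved for gradient descent by Soudry et al. (2018) and for steepest descent by Gunasekar et al. (2018). For homogeneous networks, Lyu and Li (2020) proved monotonicity of a soft margin and the KKT property for gradient flow, and Ji and Telgarsky (2020) proved directional convergence. The closest work is that of Tsilivis et al. (2024), who extend the first two results to any fixed norm. Our proofs of Theorem 3.2 and Theorem 3.5(a) follow their plan.

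Other results cover adaptive and momentum methods (Wang et al., 2021; Gronich and Vardi, 2026a,b) and mirror flow (Jacobs and Montúfar, 2026). Path-SGD is not a mirror flow, since its diagonal metric is not a Hessian once there is a hidden neuron. Kunin et al. (2023) and Cai et al. (2025) study gradient methods beyond homogeneous networks. The weighted Euler identity below is the quasi-homogeneity of Kunin et al. (2023).

The representation of a network by path products, and the normalization of its neurons, are developed by Stock and Gribonval (2023) and Gonon et al. (2024). Our convergence proof adapts the curve-selection argument of Kurdyka (1998). The non-convergent example uses the notion of zero dynamics from control theory (Isidori, 1995).

## 2 Background

**Learning Setup.** An architecture is a finite directed acyclic graph without parallel edges and with one sink $o$, the output. Its sources are the inputs. One input may be the constant $1$, and the edges leaving it are the biases. Each edge $e=(u,v)$ has its own weight $\theta_e$. A hidden neuron computes $z_v=\sigma(\sum_u\theta_{uv}z_u)$, where $\sigma(z)=\max(z,\alpha z)$ with $\alpha\in[0,1]$. The output is $f(x;\theta)=\sum_u\theta_{uo}z_u$. For data $(x_i,y_i)_{i\le m}$ with $y_i=\pm1$, let
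$$q_i(\theta)=y_if(x_i;\theta),\qquad \mathcal L(\theta)=\sum_{i=1}^m e^{-q_i(\theta)}.$$

A *path* runs from an input to $o$. The architecture is *layered* if all paths have the same length. Multilayer perceptrons with biases at most in the first layer are layered. Deeper biases and skip connections destroy this property.

**Path Norms and Directions.** Fix $p\in[1,\infty)$. The path vector and the path norm are
$$\pi_P(\theta)=\prod_{e\in P}\theta_e,\qquad R(\theta)=\|\pi(\theta)\|_p .$$
Expanding $f$ over paths gives $|q_i|\le CR$ for a constant $C$. Define
$$\kappa_e=\sum_{P\ni e}\ \prod_{e'\in P\setminus\{e\}}|\theta_{e'}|^p,\qquad \psi_e=\kappa_e^{1/p}\theta_e .$$
Thus $|\psi_e|$ is the $\ell_p$ norm of $(\pi_P)_{P\ni e}$. For a hidden neuron $v$, set
$$\rho_v^p=\sum_{e\text{ entering }v}|\psi_e|^p=\sum_{e\text{ leaving }v}|\psi_e|^p .$$
We call $\theta$ *regular* if every $\rho_v$ is positive. In that case every $\kappa_e$ is positive.

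The vector $\psi$ describes the network up to rescaling of its neurons. A canonical set of weights is
$$\Theta(\psi)_{uv}=\psi_{uv}/\rho_v\quad(v\text{ hidden, with }0/0=0),\qquad \Theta(\psi)_{uo}=\psi_{uo}.$$
The *direction* of $\theta$ is $\hat\psi=\psi/R$. If the direction converges along a trajectory, then so do $\pi/R$ and the normalized predictor $f(\cdot;\theta)/R$ (Lemma A.1).

**Algorithms.** In continuous time and with full batches, the Path-SGD rule of Neyshabur et al. (2015a) is
$$\dot\theta_e=-g_e/\kappa_e^{2/p},\qquad g\in\partial\mathcal L(\theta),\tag{1}$$
where $\partial$ is the Clarke subdifferential. The standard choice is $p=2$.

To define the corrected method, choose *heights* $H(v)$ that increase strictly along edges, with $H=0$ on the inputs and $H(o)=1$. For example, take the length of the longest route from an input to $v$, divided by the depth. For $e=(u,v)$ put $c_e=H(v)-H(u)>0$, so that
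$$\sum_{e\in P}c_e=1\quad\text{for every path }P.\tag{2}$$
Define
$$\|u\|_\theta=\Big(\sum_e c_e^{1-p}\kappa_e(\theta)|u_e|^p\Big)^{1/p}.$$
This is a seminorm for every $\theta$. For regular $\theta$ it is a norm, with dual $\|\cdot\|_{\theta,\star}$. The *path flow* is its steepest flow:
$$\dot\theta\in\operatorname*{argmin}_{\|u\|_\theta\le\|g\|_{\theta,\star}}\langle u,g\rangle,\qquad g\in\partial\mathcal L(\theta).\tag{3}$$
For $p=2$ this reads $\dot\theta_e=-c_eg_e/\kappa_e$. In a layered network of depth $L$ we can take $c_e=1/L$, and then (3) is standard Path-SGD up to a constant change of time.

**Assumptions & Technical Points.** Solutions are *arcs*, that is, locally absolutely continuous curves, and they satisfy the flow almost everywhere. A locally Lipschitz semialgebraic function $q$ obeys the chain rule along every arc: for almost every $t$, we have $\frac{d}{dt}q(\theta_t)=\langle h,\dot\theta_t\rangle$ for all $h\in\partial q(\theta_t)$ (Davis et al., 2020, Theorem 5.8). This applies to each $q_i$. By Clarke (1990, Theorem 2.3.9), every $g\in\partial\mathcal L$ has the form
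$$g=-\mathcal L\,k,\qquad k=\sum_i\lambda_ih_i,\qquad \lambda_i=e^{-q_i}/\mathcal L,\qquad h_i\in\partial q_i .\tag{4}$$
Hence $\mathcal L$ obeys the chain rule too.

Flows start at regular points, but some $\rho_v$ may reach zero at a finite time $T$. The limit $\psi_T$ then exists. We continue from $\Theta(\psi_T)$ and *prune* the neurons with $\rho_v=0$: their incident weights are zero and stay zero. This leaves the limiting predictor unchanged and can happen only finitely often. With this convention, (3) has a solution on $[0,\infty)$ from every regular point (Proposition A.2). Our positive results hold for all such solutions, and no pruning occurs in our counterexamples.

We make one assumption on the trajectory.

**(A)** There is a time $t_0$ with $\mathcal L(\theta_{t_0})<1$.

## 3 Theory

### 3.1 The Path Margin Increases

The path margin and its soft version are
$$\gamma=\frac{\min_iq_i}{R},\qquad \tilde\gamma=\frac{\log(1/\mathcal L)}{R}.$$
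Let $X(\theta)=(c_e\theta_e)_e$. The next lemma contains the two properties mentioned in the introduction.

**Lemma 3.1.** *For all $\theta$ and $u$,*
$$\|D\pi(\theta)u\|_p\le\|u\|_\theta,\qquad \|X(\theta)\|_\theta=R(\theta),\qquad \langle h,X(\theta)\rangle=q_i(\theta)\ \text{ for all }h\in\partial q_i(\theta).$$
*Along any arc of regular points, $|\dot R|\le\|\dot\theta\|_\theta$ and $\|\dot\psi\|_\infty\le\|\dot\theta\|_\theta$ almost everywhere.*

*Proof.* By (2) and Jensen's inequality,
$$|(D\pi\,u)_P|^p=\Big|\sum_{e\in P}c_e\frac{u_e}{c_e}\prod_{e'\in P\setminus\{e\}}\theta_{e'}\Big|^p\le\sum_{e\in P}c_e^{1-p}|u_e|^p\prod_{e'\in P\setminus\{e\}}|\theta_{e'}|^p .$$
Summing over $P$ gives the first claim. Next, (2) gives $\|X\|_\theta^p=\sum_ec_e\sum_{P\ni e}|\pi_P|^p=R^p$.

Replacing each $\theta_e$ by $s^{c_e}\theta_e$ multiplies $z_v$ by $s^{H(v)}$ and $f$ by $s$. Differentiating at $s=1$ gives the third claim wherever $q_i$ is differentiable. It extends to $\partial q_i$ by limits and convex combinations.

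Finally, $R$ and $|\psi_e|$ are $\ell_p$ norms of subvectors of $\pi$, and $|\dot\psi_e|=\big|\frac{d}{dt}|\psi_e|\big|$ almost everywhere. ∎

Along the flow, with $k$ and $\lambda$ from (4), set
$$N=\|k\|_{\theta,\star},\qquad \Lambda=\frac{\sum_i\lambda_iq_i}{R},\qquad \omega=\frac{\|\dot\theta\|_\theta}{R}.$$

**Theorem 3.2 (Monotonicity of the soft path margin).** *Under (A), the path flow satisfies, for almost every $t>t_0$,*
$$\frac{d\tilde\gamma}{dt}\ge\omega\,(N-\tilde\gamma)\ge0 .$$
*Moreover, $\mathcal L(\theta_t)\le\tilde\gamma(t_0)^{-2}(t-t_0)^{-1}$ and $R\to\infty$. The quantities $\tilde\gamma$, $\gamma$ and $\Lambda$ have a common limit $\gamma_\infty\in(0,\infty)$.*

*Proof.* By (3) and the chain rule,
$$\|\dot\theta\|_\theta=\mathcal LN,\qquad \dot{\mathcal L}=-\mathcal L^2N^2 .$$
Both $\mathcal L$ and $R$ are continuous at pruning times. So $\mathcal L$ is non-increasing, and $\tilde\gamma>0$ after $t_0$.

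By duality and Lemma 3.1, $NR\ge\langle k,X\rangle=\sum_i\lambda_iq_i$. Also $q_i=\log(1/\mathcal L)+\log(1/\lambda_i)$, and the entropy of $\lambda$ is at most $\log m$. Therefore
$$N\ \ge\ \Lambda\ \ge\ \gamma\ \ge\ \tilde\gamma\ \ge\ \Lambda-\frac{\log m}{R}.\tag{5}$$
Since $\frac{d}{dt}\log(1/\mathcal L)=\omega RN$ and $\dot R\le\omega R$, we obtain
$$\frac{d\tilde\gamma}{dt}=\omega N-\tilde\gamma\,\frac{\dot R}{R}\ge\omega(N-\tilde\gamma)\ge0 .$$

Next, $\frac{d}{dt}(1/\mathcal L)=N^2\ge\tilde\gamma(t_0)^2$, which gives the loss bound. As $|q_i|\le CR$, it follows that $R\to\infty$ and that $\tilde\gamma$ is bounded. The last claim now follows from (5). ∎

**Remark 3.3.** Identity (2) is what makes the bound $\dot R\le\|\dot\theta\|_\theta$ tight in the direction that scales up the predictor. Standard Path-SGD uses the same $c_e$ on every edge, which is compatible with (2) only in layered networks.

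### 3.2 Convergence to KKT Points of the Path-Margin Problem

Maximizing $\gamma$ is equivalent to solving
$$\min_\theta R(\theta)\quad\text{s.t.}\quad q_i(\theta)\ge1\ \text{ for all }i.\tag{PM}$$

**Definition 3.4.** A feasible $\theta$ is a *KKT point* of (PM) if there are $\mu_i\ge0$ and $h_i\in\partial q_i(\theta)$ such that $\sum_i\mu_ih_i\in\partial R(\theta)$ and $\mu_i(q_i(\theta)-1)=0$ for all $i$. We call $\bar\psi$ a *KKT direction* if $\Theta(a\bar\psi)$ is a KKT point for some $a>0$.

**Theorem 3.5.** *Consider the path flow (3) on any architecture, under assumption (A).*

*(a) For every $p\in[1,\infty)$, each limit point of $\hat\psi_t$ is a KKT direction of (PM).*

*(b) For $p=2$, the curve $(\hat\psi_t)_{t\ge t_0}$ has finite length. It therefore converges to a single KKT direction.*

The proof is in Appendix A. For (a), we choose rescalings of the iterates that converge, and we pass to the limit in an inequality that stays meaningful when the norm degenerates. For (b), we prove a Łojasiewicz inequality that is uniform as neurons vanish. The theorem covers the following cases.

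- **Standard Path-SGD on layered networks.** The normalized predictor converges, and its limit comes from a KKT point for the $\ell_2$ path norm. For a two-layer network with neurons $(a_j,w_j)$ the penalty is $\sum_ja_j^2\|w_j\|_2^2$, whereas the Euclidean bias of gradient flow corresponds to $\sum_j|a_j|\|w_j\|_2$.
- **Biases and skip connections.** The same conclusion holds once the learning rate of each edge is multiplied by the number of layers it spans. A bias in layer $l$ spans $l$ layers.
- **The $\ell_1$ path norm.** For $p=1$, the flow is greedy coordinate descent on the edges that maximize $|g_e|/\kappa_e$. It does not depend on the heights. It increases the soft margin for the norm that appears in the generalization bounds of Gonon et al. (2024).

## 4 Counterexamples

We now return to the uncorrected rule (1). The proofs are in Appendix B.

### 4.1 Unequal Path Lengths and Other Exponents

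**Theorem 4.1.** *In each case below there is a dataset with one example such that, from every initialization with positive weights, the flow (1) exists for all time and drives the loss to zero.*

*(a) If $p=2$ and the architecture is not layered, then some limit point of $\hat\psi_t$ is not a KKT direction.*

*(b) If $p\ne2$ and some node receives edges from two inputs, then no limit point of $\hat\psi_t$ is a KKT direction.*

Together with Theorem 3.5, this gives an exact criterion. On an architecture in which some node reads two inputs, Path-SGD has the path-margin bias on all datasets *if and only if $p=2$ and the architecture is layered*.

### 4.2 One Bias Can Prevent Convergence

Theorem 4.1 leaves open the possibility that Path-SGD converges to a KKT point for some other regularizer. In general it does not converge at all.

Consider two chains of 50 edges each, which meet only at the output. Chain $A$ starts at one input coordinate. The first neuron of chain $B$ reads two further coordinates. This network is layered. Now add a bias to the 25th neuron of chain $A$.

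**Theorem 4.2.** *For this network there is a dataset with two examples with the following property. For Lebesgue-almost every initialization with positive weights, standard Path-SGD drives the loss to zero, but $\pi/R$ does not converge. Consequently, no positive normalization of $f(\cdot;\theta_t)$ converges pointwise to a nonzero function.*

The mechanism is delayed feedback. Because of the bias, chain $A$ responds in the long run in the wrong direction to an imbalance between the two margins. Chain $B$ corrects the imbalance, but more slowly. The only possible limit direction is then unstable. By Theorem 3.5, multiplying the learning rate of this one bias by 25 restores convergence.

## 5 Conclusion

The path-norm explanation of standard Path-SGD holds exactly for layered networks. On other architectures it fails, and the normalized predictor may have no limit. Weighting each edge by its span repairs the method.

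Our results concern continuous time, the exponential loss, a scalar output and unshared weights. Three questions remain: (a) Does the direction of the path flow converge for $p\ne2$? (b) Which finite step sizes preserve the bias when neurons are close to vanishing? (c) Is there an analogous correction for convolutional networks?

## A Proof Details

Throughout, $c$ and $C$ denote positive constants that do not depend on time.

### A.1 Scalings and Existence of the Flow

Let $A_v$ be the sum of $\prod|\theta_e|^p$ over all routes from an input to $v$. Let $B_v$ be the same sum over all routes from $v$ to $o$. Empty products equal $1$. Then
$$\kappa_{uv}=A_uB_v,\qquad \rho_v^p=A_vB_v .$$

Given numbers $s_v>0$ that equal $1$ on the inputs, define $(T\theta)_{uv}=\theta_{uv}s_v/s_u$. We call $T$ a *scaling*, and a *rescaling* if $s_o=1$. A scaling multiplies $f$, $\pi$, $R$ and $\psi$ by $s_o$, and it satisfies $\|Tu\|_{T\theta}=s_o\|u\|_\theta$. Hence the map
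$$h\mapsto s_oT^{-1}h\tag{6}$$
sends $\partial q_i(\theta)$ to $\partial q_i(T\theta)$, sends $\partial R(\theta)$ to $\partial R(T\theta)$, and preserves dual norms. For regular $\theta$, the point $\Theta(\psi(\theta))$ is the rescaling of $\theta$ with $s_v=A_v^{-1/p}$ on the hidden neurons.

**Lemma A.1.** *If the points $\theta^n$ are regular and $\psi(\theta^n)\to\bar\psi$, then suitable rescalings of $\theta^n$ converge to $\Theta(\bar\psi)$. In particular, $\psi(\Theta(\bar\psi))=\bar\psi$, and the path vectors and predictors converge.*

*Proof.* We may assume $\theta^n=\Theta(\psi(\theta^n))$. Call a hidden neuron *dead* if $\rho_v(\bar\psi)=0$, and call all other nodes *live*. The vector $\Theta(\bar\psi)$ vanishes on every edge incident to a dead neuron.

Weights entering live nodes converge to those of $\Theta(\bar\psi)$. Weights entering dead neurons are bounded by $1$. Choose positive numbers $\varepsilon_n\to0$ that bound all weights of $\theta^n$ from dead to live nodes. Rescale with $s_v=\varepsilon_n^{H(v)}$ on dead neurons and $s_v=1$ elsewhere.

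A weight entering a dead neuron is now multiplied by a positive power of $\varepsilon_n$. A weight from a dead neuron $u$ to a live node is at most $\varepsilon_n^{1-H(u)}$ in absolute value. Both tend to zero, and the other weights are unchanged. ∎

**Proposition A.2.** *From every regular point, (3) has a solution on some interval. If a maximal solution through regular points ends at a time $T<\infty$, then $\psi_T=\lim_{t\uparrow T}\psi_t$ exists and $\rho_v(\psi_T)=0$ for some hidden $v$. With pruning, every solution therefore extends to $[0,\infty)$.*

*Proof.* For local existence we use the energy-dissipation method (Ambrosio et al., 2008). Let $\mathcal L_\varepsilon$ be mollifications of $\mathcal L$. With $g=\nabla\mathcal L_\varepsilon$, the right side of (3) has nonempty convex values and a closed graph. Near the initial point it is bounded uniformly in $\varepsilon$. So solutions exist on a common interval $[0,T']$ (Aubin and Cellina, 1984, Chapter 2), and they satisfy
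$$\mathcal L_\varepsilon(\theta^\varepsilon_{T'})+\frac12\int_0^{T'}\Big(\|\dot\theta^\varepsilon\|_{\theta^\varepsilon}^2+\|\nabla\mathcal L_\varepsilon\|_{\theta^\varepsilon,\star}^2\Big)dt=\mathcal L_\varepsilon(\theta_0).$$

A subsequence converges uniformly to a Lipschitz arc $\theta$, with weakly convergent derivatives. Cluster points of $\nabla\mathcal L_\varepsilon(\theta^\varepsilon_t)$ lie in $\partial\mathcal L(\theta_t)$. Let $g_t$ be an element of this set of least dual norm. Weak lower semicontinuity and Fatou's lemma give
$$\mathcal L(\theta_{T'})+\frac12\int_0^{T'}\big(\|\dot\theta\|_\theta^2+\|g\|_{\theta,\star}^2\big)dt\le\mathcal L(\theta_0).$$
The chain rule gives $\dot{\mathcal L}=\langle g,\dot\theta\rangle\ge-\frac12(\|\dot\theta\|_\theta^2+\|g\|_{\theta,\star}^2)$. Equality must therefore hold almost everywhere, and this is (3).

Along any solution, $\int\|\dot\theta\|_\theta^2dt\le\mathcal L(\theta_0)$. So $\|\dot\theta\|_\theta$ is integrable on $[0,T)$, and $\psi_T$ exists by Lemma 3.1.

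Apply the first inequality of that lemma to the part of $\dot\theta$ on edges upstream of $v$, and keep only the paths through $v$. This gives $B_v^{1/p}|\frac{d}{dt}A_v^{1/p}|\le\|\dot\theta\|_\theta$, that is,
$$\Big|\frac{d}{dt}\log A_v\Big|\le\frac{p\,\|\dot\theta\|_\theta}{\rho_v}.$$
If all $\rho_v(\psi_T)$ were positive, each $A_v$ would have a finite positive limit. Then $\theta_t$ would converge to a regular point, contradicting maximality.

Finally, $\Theta(\psi_T)$ is regular for the network of surviving neurons. That network inherits the heights, so the flow can be restarted on it. ∎

### A.2 Limit Points Are KKT Directions

We work after $t_0$ and after the last pruning time. Until the last step of the proof, we regard the surviving network as the whole network. Introduce the time variable $\tau=\int\omega\,dt$. Lemma 3.1 and Theorem 3.2 give
$$\frac{d\log R}{d\tau}\le1,\qquad \Big\|\frac{d\hat\psi}{d\tau}\Big\|_\infty\le2,\qquad \int^\infty(N-\tilde\gamma)\,d\tau<\infty .\tag{7}$$
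Since $R\to\infty$, also $\tau\to\infty$.

*Proof of Theorem 3.5(a).* Suppose $\hat\psi(\tau_n)\to\bar\psi$ with $\tau_n\to\infty$. Choose positive $\varepsilon_n\to0$ with $\int_{\tau_n}^\infty(N-\tilde\gamma)d\tau<\varepsilon_n^2$. At some time in $[\tau_n,\tau_n+\varepsilon_n]$, the flow equation holds and $N-\tilde\gamma\le\varepsilon_n$. By (7), along these times $\hat\psi\to\bar\psi$ and $N\to\gamma_\infty$.

Scale the corresponding iterates so that $R=1$. Then rescale them by Lemma A.1 to obtain $\theta^n\to\bar\theta=\Theta(\bar\psi)$. Transport the subgradients by (6). We get $k^n=\sum_i\lambda_i^nh_i^n$ with $h_i^n\in\partial q_i(\theta^n)$ and
$$\langle k^n,u\rangle\le(\gamma_\infty+o(1))\|u\|_{\theta^n}\quad\text{for all }u.$$

Clarke subdifferentials are locally bounded and have closed graphs. Along a subsequence, $\lambda^n\to\bar\lambda$ and $h_i^n\to\bar h_i\in\partial q_i(\bar\theta)$. By Theorem 3.2,
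$$\sum_i\bar\lambda_iq_i(\bar\theta)=\gamma_\infty=\min_iq_i(\bar\theta).$$
So $\bar\lambda_i=0$ unless $q_i(\bar\theta)=\gamma_\infty$. With $\bar k=\sum_i\bar\lambda_i\bar h_i$, continuity of the seminorm in $\theta$ and Lemma 3.1 give
$$\langle\bar k,u\rangle\le\gamma_\infty\|u\|_{\bar\theta}\ \text{ for all }u,\qquad \langle\bar k,X(\bar\theta)\rangle=\gamma_\infty,\qquad \|X(\bar\theta)\|_{\bar\theta}=1 .$$

Thus $\bar k/\gamma_\infty$ is a subgradient of the seminorm $\|\cdot\|_{\bar\theta}$ at $X(\bar\theta)$. The seminorm equals $1$ there, so its subdifferential is that of the separable function $\frac1p\|\cdot\|_{\bar\theta}^p$, namely
$$\Big\{(\kappa_e(\bar\theta)\,r_e)_e:\ r_e\in\partial\big(\tfrac1p|\cdot|^p\big)(\bar\theta_e)\Big\}.$$
This set is $\partial R(\bar\theta)$. For $p>1$ this is a direct differentiation. For $p=1$, $R$ is a polynomial in the $|\theta_e|$ with nonnegative partial derivatives $\kappa_e$, so Clarke's chain rule holds with equality.

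Scaling the output edges by $1/\gamma_\infty$ and using (6) shows that $\Theta(\bar\psi/\gamma_\infty)$ is a KKT point, with multipliers $\bar\lambda_i/\gamma_\infty$.

It remains to restore the pruned neurons, with zero incident weights. Each subgradient of $q_i$ in the surviving network is the restriction of a subgradient in the full network (Clarke, 1990, Theorem 2.3.10). The extra components vanish. Indeed, at nearby points, the derivative in a weight entering a pruned neuron is bounded by a multiple of its outgoing weights, and the derivative in a weight leaving it is bounded by a multiple of its incoming weights. The same components of $\partial R$ vanish because $\kappa_e=0$. So the KKT conditions hold in the full network. ∎

### A.3 Convergence of the Direction

Let $p=2$. At regular points, $\|\cdot\|_\theta$ comes from an inner product, and $dR$ is the inner product with the unit vector $X/R$. Since $\langle k,X/R\rangle=\Lambda$, we have
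$$N^2=\Lambda^2+N_\perp^2,\qquad\text{where } N_\perp=\|k-\Lambda\,dR\|_{\theta,\star}.$$
Also define $V^2=\sum_i\lambda_i(q_i/R-\Lambda)^2$.

The quantities $\Lambda$, $N_\perp$ and $V$ make sense for any regular $\theta$ with $R>0$, *any* probability vector $\lambda$, and any $h_i\in\partial q_i(\theta)$. They are invariant under scalings. Letting $\lambda$ vary freely removes the exponential function from the problem.

**Lemma A.3.** *There are $\vartheta\in(\frac12,1)$ and $C,r_0>0$ such that every triple $(\theta,\lambda,h)$ as above with $|\Lambda-\gamma_\infty|<r_0$ satisfies*
$$|\Lambda-\gamma_\infty|^\vartheta\le C(N_\perp+V).$$

*Proof.* We use three standard facts about semialgebraic sets (Bochnak et al., 1998; van den Dries, 1998):

- They are closed under first-order definitions.
- Semialgebraic families of nonempty sets admit semialgebraic selections.
- A bounded semialgebraic function on $(0,r_0)$ has a convergent Puiseux expansion at $0$. So it is $C^1$ for small $r$, with derivative $O(r^{-\vartheta})$ for some $\vartheta<1$.

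By invariance, we restrict to triples with $R(\theta)=1$ and $\theta=\Theta(\psi(\theta))$. These form a semialgebraic set, since the graph of $\partial q_i$ is semialgebraic. Consider the triples with $\Lambda=\gamma_\infty+r$ and $r>0$; the other sign is treated identically. They exist either for no small $r$, in which case there is nothing to prove, or for all small $r$.

In the latter case, let $I(r)$ be the infimum of $N_\perp+V$ over them. Select a semialgebraic curve of such triples with $N_\perp+V\le I(r)+r$. Put $\xi_i=\sqrt{\lambda_i}$. Both $\xi$ and $\psi$ are bounded, so for some $\vartheta\in(\frac12,1)$,
$$|\xi'(r)|+|\psi'(r)|\le Cr^{-\vartheta}.$$

We next bound the speed of this curve in the path geometry. For an edge $e$ entering a hidden neuron $v$, the canonical weights satisfy $\kappa_e=\rho_v^2$ and
$$\rho_v\theta_e'=\psi_e'-\theta_e\rho_v',\qquad |\theta_e|\le1,\qquad |\rho_v'|\le|\psi'| .$$
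For an edge entering $o$, we have $\kappa_e=1$ and $\theta_e'=\psi_e'$. Hence $\|\theta'\|_\theta\le C|\psi'|$, however small the $\rho_v$ are.

Differentiate $\Lambda=\sum_i\xi_i^2q_i$, using $\sum_i\xi_i^2=1$, $R=1$ and the chain rule. For almost every small $r$,
$$1=2\sum_i\xi_i\xi_i'(q_i-\Lambda)+\langle k-\Lambda\,dR,\theta'\rangle\le2V|\xi'|+N_\perp\|\theta'\|_\theta\le C(I(r)+r)\,r^{-\vartheta}.$$
The semialgebraic function $I$ is continuous for small $r$. It follows that $I(r)\ge cr^\vartheta$ for all small $r$. ∎

*Proof of Theorem 3.5(b).* Put $\beta=N_\perp/N\in[0,1)$. The velocity decomposes as
$$\dot\theta=(\mathcal L\Lambda/R)\,X+u,\qquad \|u\|_\theta=\mathcal LN_\perp,\qquad dR(u)=0 .$$
The map $\hat\psi$ is smooth at regular points, and its derivative in the direction $X$ is zero. Lemma 3.1 therefore gives the first of the following estimates:
$$\Big\|\frac{d\hat\psi}{d\tau}\Big\|_\infty\le2\beta,\qquad \frac{d\tilde\gamma}{d\tau}\ge N-\Lambda\ge\frac{N\beta^2}{2}\ge c\beta^2,\qquad \frac{d\log R}{d\tau}=\sqrt{1-\beta^2}\ge1-\beta^2 .$$
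The second gives $\int_\tau^\infty\beta^2\le C(\gamma_\infty-\tilde\gamma(\tau))$. The third then gives $R\ge ce^\tau$.

Along the flow, $q_i/R-\tilde\gamma=\log(1/\lambda_i)/R$. A variance is at most the mean square deviation from any constant, so
$$V^2\le R^{-2}\sum_i\lambda_i\log^2\lambda_i\le m/R^2 .$$
If $\beta\le\frac12$, then $N_\perp=\Lambda\beta/\sqrt{1-\beta^2}\le C\beta$. Lemma A.3 and (5) now give, for almost every large $\tau$,
$$(\gamma_\infty-\tilde\gamma)^\vartheta\le C\tilde\beta,\qquad\text{where }\tilde\beta=\beta+e^{-\vartheta\tau}.$$
This inequality is trivial when $\beta>\frac12$.

Set $J(\tau)=\int_\tau^\infty\tilde\beta^2$. Then $J\le C(\gamma_\infty-\tilde\gamma)+Ce^{-2\vartheta\tau}$. Since $2\vartheta>1$, we get $J^\vartheta\le C\tilde\beta$, and so
$$-\frac{d}{d\tau}J^{1-\vartheta}=(1-\vartheta)\,\tilde\beta^2J^{-\vartheta}\ge c\tilde\beta .$$
Thus $\int^\infty\beta\,d\tau<\infty$, and the tail of $\hat\psi$ has finite length. On a bounded time interval after $t_0$ the length is finite by Lemma 3.1, because $\|\dot\theta\|_\theta$ is integrable and $R$ is bounded below. ∎

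## B Proofs for the Counterexamples

In both constructions, all inputs are positive and all labels are $+1$. Positive weights then increase and all neurons stay active. So $f(x;\theta)=\sum_P\pi_Px_P$ on the data, where $x_P$ is the value of the input at which $P$ starts.

We use the time variable $s$ given by $ds=\mathcal L\,dt$, and write primes for $d/ds$. A solution defined for all $s\ge0$ is defined for all $t\ge0$, because $\mathcal L$ is positive and non-increasing.

### B.1 Proof of Theorem 4.1

Take one example $x$ with positive coordinates. Put $F_e=\theta_e\partial_ef=\sum_{P\ni e}\pi_Px_P$. By equivalence of norms, $F_e\asymp\psi_e$. The rule (1) becomes
$$\delta_e:=\theta_e'/\theta_e=F_e/\psi_e^2\asymp1/\psi_e .$$
All weights increase, so $\psi_e'\ge\psi_e\delta_e\ge c$. Lemma 3.1, with any choice of heights, gives
$$\psi_e'\le\|\theta'\|_\theta=\Big(\sum_{e'}c_{e'}^{1-p}(\psi_{e'}\delta_{e'})^p\Big)^{1/p}\le C.$$
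Hence the solution is global, and
$$\psi_e\asymp1+s,\qquad \delta_e\asymp\frac1{1+s},\qquad \pi_P=\frac{\prod_{e\in P}\psi_e}{\prod_{v\in P\text{ hidden}}\rho_v}\asymp1+s .\tag{8}$$
In particular, $\mathcal L\to0$, and every limit point of $\hat\psi$ has strictly positive coordinates. At such a point $f$ and $R$ are smooth, and the KKT conditions imply that
$$F_e/\psi_e^p\ \text{ does not depend on }e.\tag{9}$$

(a) Let $p=2$, and suppose that every limit point is a KKT direction. The ratios $\delta_e/\delta_{e'}$ are continuous functions of $\hat\psi$, so they all tend to $1$ by (9). Take paths with $|P|>|P'|$. For large $s$,
$$\Big(\log\frac{\pi_P}{\pi_{P'}}\Big)'=\sum_{e\in P}\delta_e-\sum_{e\in P'}\delta_e\ge\frac{c}{1+s}.$$
So $\pi_P/\pi_{P'}\to\infty$, contradicting (8).

(b) Let $e_1$ and $e_2$ join two inputs to the same node. Give these inputs the values $2$ and $1$ respectively. Then $\kappa_{e_1}=\kappa_{e_2}$ and $\partial_{e_1}f=2\partial_{e_2}f$, so $\theta_{e_1}-2\theta_{e_2}$ is constant. Both weights tend to infinity by (8). At every limit point we therefore have $\psi_{e_1}/\psi_{e_2}=2$ and $F_{e_1}/F_{e_2}=4$. Condition (9) would require $2^p=4$. ∎

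### B.2 Proof of Theorem 4.2

**The flow of the path vector.** There are four paths. Let $\pi_A=(\pi_0,\pi_1)$ consist of the bias path and the full path of chain $A$, and let $\pi_B=(\pi_2,\pi_3)$ consist of the two paths of chain $B$. We list the constant input first. The two examples are $a\pm\varepsilon b$, where
$$a=\Big(1,\tfrac2{25},1,1\Big),\qquad b=\tfrac1{25}\Big(0,\ 1,\ \tfrac12-\chi,\ -\tfrac12-\chi\Big),\qquad \chi=0.136,$$
and $\varepsilon>0$ is small. Their average with the weights $\lambda_i$ is
$$G=a+\eta b,\qquad \eta=-\varepsilon\tanh(\varepsilon\langle b,\pi\rangle).$$
The rule (1) reads $\theta_e'/\theta_e=\sum_{P\ni e}\pi_PG_P\big/\sum_{P\ni e}\pi_P^2$. Summing over the edges of each path gives $\pi'=M(\pi)G$, where $M$ is block diagonal with
$$M_A=\begin{pmatrix}1&0\\0&25\end{pmatrix}+25\,\frac{\pi_A\pi_A^\top}{|\pi_A|^2},\qquad M_B=I+49\,\frac{\pi_B\pi_B^\top}{|\pi_B|^2}.$$
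Every coordinate of $\pi'$ lies between two positive constants. So the solution is global, each $\pi_P\asymp1+s$, and $\mathcal L\to0$.

**Step 1: there is only one possible limit.** Fix a small $\eta$. In any positive solution of $w=M(w)(a+\eta b)$, the block $w_A$ is parallel to $\operatorname{diag}(1,25)\,G_A$ and the block $w_B$ is parallel to $G_B$. Solving for the two factors gives the unique positive solution $w(\eta)$:
$$w_A=\Big(2+\frac{24}{1+v^2}\Big)(1,v)\quad\text{with }v=2+\eta,\qquad w_B=50\,(a_B+\eta b_B).$$
Consequently,
$$25\langle b,w(\eta)\rangle=\Big[2v+\frac{24v}{1+v^2}\Big]+\big[-100\chi+(1+4\chi^2)\eta\big].$$
At $\eta=0$ the two brackets equal $13.6$ and $-13.6$. Their derivatives there are
$$S_A=-0.88,\qquad S_B=1+4\chi^2=1.073984 .$$
Since $S_A+S_B>0$, we can fix $\varepsilon$ so small that both examples are positive and
$$\eta\,\langle b,w(\eta)\rangle>0\qquad\text{for }0<|\eta|\le\varepsilon.\tag{10}$$

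Suppose that $\pi/|\pi|$ converges. Then $M(\pi)$ converges. The scalar $z=\varepsilon\langle b,\pi\rangle$ satisfies
$$z'=\varepsilon\,b^\top Ma-\varepsilon^2(b^\top Mb)\tanh z .$$
Both coefficients converge, the second to a positive limit. By scalar comparison, $\tanh z$ converges to the ratio of these limits, clipped to $[-1,1]$. So $\eta\to\bar\eta$ for some $\bar\eta\in[-\varepsilon,\varepsilon]$.

It follows that $\pi'$ converges and that $\pi/s$ has the same limit. Since $M$ is homogeneous of degree zero, this limit is $w(\bar\eta)$. At all times $\eta\langle b,\pi\rangle\le0$, so (10) forces $\bar\eta=0$. Every trajectory that converges in direction therefore satisfies
$$\pi/s\to w^*:=w(0),\qquad \langle b,\pi\rangle\to0 .\tag{11}$$

**Step 2: this limit is unstable.** Put $w=\pi/s$, $\tau=\log s$ and $\zeta=\langle b,w\rangle$. Then
$$\frac{dw}{d\tau}=U(w)+\eta W(w),\qquad U(w)=M(w)a-w,\qquad W(w)=M(w)b .$$
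We have $d\zeta(W)=b^\top Mb>0$. By the flow-box theorem, there are smooth coordinates $(y,\zeta)\in\mathbb R^3\times\mathbb R$ centered at $w^*$ in which $y$ is constant along $W$. The system becomes
$$\frac{dy}{d\tau}=Y(y,\zeta),\qquad \frac{d\zeta}{d\tau}=Z_0(y,\zeta)-\varepsilon\tanh(\varepsilon e^\tau\zeta)\,Z_1(y,\zeta),\tag{12}$$
with smooth $Y,Z_0,Z_1$ and $Z_1>0$.

We compute the spectrum of $D_yY(0)$. Let $\mathcal J=DU(w^*)$. Since $U(w^*)=0$, the Jacobian of $(Y,Z_0)$ at the origin is $\mathcal J$ written in the new coordinates. Cramer's rule gives, for a complex variable $\mu$,
$$b^\top(\mu-\mathcal J)^{-1}W(w^*)=Z_1(0)\,\frac{\det(\mu-D_yY(0))}{\det(\mu-\mathcal J)}.\tag{13}$$

The matrix $\mathcal J$ is block diagonal. By homogeneity, block $j\in\{A,B\}$ has the eigenvector $w_j^*$ with eigenvalue $-1$. Modulo $w_j^*$, it acts as multiplication by $n_j\langle w_j^*,a_j\rangle/|w_j^*|^2-1$, where $n_A=25$ and $n_B=49$. This number is $-1/K_j$, with
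$$K_A=6.8,\qquad K_B=50 .$$

The contribution of block $j$ to the left side of (13), multiplied by 25, is therefore a rational function with denominator $(1+\mu)(1+K_j\mu)$ and a numerator of degree at most one. Its value at $\mu=0$ is $S_j$, by implicit differentiation of $U(w(\eta))+\eta W(w(\eta))=0$. As $\mu\to\infty$ it is asymptotic to $E_j/\mu$, where $E_j=25\,b_j^\top M_j(w^*)b_j$. Explicitly,
$$E_A=1.8,\qquad E_B=\frac{\frac12+100\chi^2}{25}=0.093984 .$$
So this contribution equals
$$\frac{K_jE_j\mu+S_j}{(1+\mu)(1+K_j\mu)}.$$

Adding the two blocks in (13) shows that $\det(\mu-D_yY(0))$ is a constant multiple of $(1+\mu)Q(\mu)$, where
$$Q(\mu)=K_AK_B(E_A+E_B)\mu^2+(K_AE_A+K_BS_A+K_BE_B+K_AS_B)\mu+(S_A+S_B).$$
The leading and constant coefficients are positive. The middle coefficient is less than $12.24-44+4.70+7.31<0$. So both roots of $Q$ have positive real part.

**Step 3: almost no trajectory satisfies (11).** Split $y=(y_u,y_s)\in\mathbb R^2\times\mathbb R$ according to the roots of $Q$ and the eigenvalue $-1$. Choose an inner product on $\mathbb R^2$ and a number $\nu>0$ with $\langle D_yY(0)y_u,y_u\rangle\ge2\nu|y_u|^2$.

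Fix a small ball around the origin. Let $\Omega_T$ be the set of states at time $\tau=T$ whose forward trajectories stay in this ball and satisfy $|\varepsilon e^\tau\zeta|\le1$ for all $\tau\ge T$. Take two such trajectories, and let $d_u,d_s,d_\zeta$ be the norms of the differences of their three components. Since $\tanh'$ is bounded below on $[-1,1]$, system (12) gives, with dots now denoting $d/d\tau$,
$$\begin{aligned}
\dot d_u&\ge2\nu d_u-\iota(d_u+d_s)-Cd_\zeta,\\
\dot d_s&\le-d_s+\iota(d_u+d_s)+Cd_\zeta,\\
\dot d_\zeta&\le-ce^\tau d_\zeta+C(d_u+d_s+d_\zeta)
\end{aligned}$$
almost everywhere. Shrinking the ball makes $\iota>0$ arbitrarily small without changing $c$ or $C$.

Choose $\iota$ with $(2+C)\iota\le\min(\nu,1)$, and then take $T$ large. The function $\Gamma=d_u-d_s-\iota d_\zeta$ satisfies
$$\dot\Gamma\ge\nu d_u\ge\nu\Gamma\qquad\text{for }\tau\ge T.$$
It is bounded, so $\Gamma(T)\le0$. Thus $\Omega_T$ lies in a Lipschitz graph of $y_u$ over $(y_s,\zeta)$, and it has measure zero in $\mathbb R^4$.

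Every trajectory satisfying (11) passes through $\Omega_T$ for all large integers $T$. The map from $\pi(0)$ to the state at time $T$ is a diffeomorphism onto its image. The map $\theta\mapsto\pi$ is a submersion on the positive orthant, because each of the four paths has an edge of its own. Hence the positive initializations for which $\pi/R$ converges form a null set.

Finally, on positive inputs $f$ is the affine function with coefficient vector $\pi$, and on every input $|f(x;\theta)|\le C_x|\pi|$. If a positive normalization of $f$ converged pointwise to a nonzero function, the same normalization of $\pi$ would converge to a nonzero vector. Then $\pi/R$ would converge. ∎
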